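\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{assumption}[thrm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AVaR}{\operatorname{AVaR}}
\newcommand{\Law}{\operatorname{Law}}

\title{Error Bounds for Nested Risk Measures in Discrete-Time Approximation of Risk-Averse Diffusion Control}
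\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a diffusion control problem whose objective is a coherent $g$-evaluation with the risk-averse Markov decision problem in which the dynamics, the control, and the risk measure are all discretized with step $\Delta$. The data are bounded, Lipschitz in the state, and $\frac12$-H\"older in time. The diffusion coefficient is controlled and may degenerate. We prove that the optimal values differ by at most $CR\sqrt{\Delta}$ if the noise laws representing the one-step risk measure are within $O(\sqrt\Delta)$ of the normal law on test functions of length scale $R$. For normal noise and risk levels calibrated to a fixed nonzero driver, the worst-case error has the exact order $\sqrt{\Delta\log(1/\Delta)}$ for the nested Average Value at Risk. It has the exact order $\sqrt\Delta$ for the nested mean--semideviation, mean--AVaR, and Entropic Value at Risk. The proofs use nonlinear mollifications defined by relative entropy.
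\end{abstract}

\section{Introduction}

Coherent measures of risk originate in the work of Artzner \emph{et al.} \cite{ADEH}. In discrete time, time-consistent dynamic measures are built by nesting one-step measures, and Ruszczy\'nski \cite{R10} derived dynamic programming equations for Markov decision problems with such objectives. In continuous time the same role is played by $g$-evaluations, which are defined by backward stochastic differential equations \cite{Peng,BE}. Ruszczy\'nski and Yao \cite{RYHJB} used them as objectives for controlled diffusions and obtained a risk-averse Hamilton--Jacobi--Bellman equation.

Limit theorems connect the two theories. Stadje \cite{St} identified the drivers produced by rescaled one-step measures, and Madan, Pistorius, and Stadje \cite{MPS} treated spectral measures for jump processes. Pichler and Schlotter \cite{PS1,PS2} computed the limiting generator for It\^o processes and applied it to control. We know of no bound on the difference between the optimal values of the discrete-time and continuous-time problems. The closest work, and our starting point, is that of Ruszczy\'nski and Yao \cite{RY}. They discretize only the control, keep the continuous-time risk measure, and state a bound of order $\Delta^{1/6}$.\footnote{We do not use that bound. Its proof relies on \cite[Corollary 2.10]{RY}, according to which the dual densities over an interval of length $\Delta$ are within $O(\Delta)$ of $1$ in $L^2$. For $g(z)=\kappa|z|$ this distance can equal $(e^{\kappa^2\Delta}-1)^{1/2}$.}

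More is known in the risk-neutral case. For piecewise-constant controls of degenerate diffusions, Krylov \cite{K99} obtained the order $\Delta^{1/6}$, and Jakobsen, Picarelli, and Reisinger \cite{JPR} improved it to $\Delta^{1/4}$. The order $\Delta^{1/4}$ also holds for Markov chain schemes \cite{DJ}, and Picarelli and Reisinger \cite{PR} obtained higher orders for one side of the error. These proofs average translates of a subsolution, which requires a concave equation. A risk-averse equation contains a minimum over decisions and a maximum over probability measures, and it is not concave.

We prove a two-sided error bound for the problem with nested risk measures. The data are assumed bounded, Lipschitz in the state, and $\frac12$-H\"older in time, with no ellipticity condition. The state follows the Euler scheme, and the same one-step measure is used at all times and states. This measure enters the bound through a length scale $R$, specified in Assumption \ref{a:risk}, and the error is at most $CR\sqrt\Delta$ (Theorem \ref{t:main}). With the risk levels calibrated as in \S\ref{s:examples}, the worst-case errors over our class of data are the following.

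\begin{center}
\begin{tabular}{lll}
one-step measure & noise & error\\ \hline
Average Value at Risk (AVaR) & normal & exact order $\sqrt{\Delta\log(1/\Delta)}$\\
mean--semideviation of any order, mean--AVaR & normal & exact order $\sqrt{\Delta}$\\
Entropic Value at Risk & normal & exact order $\sqrt{\Delta}$\\
mean--semideviation of any order, mean--AVaR & finite, $\ell\ge2$ moments exact & $O(\Delta^{1/2-1/(2\ell)})$
\end{tabular}
\end{center}

Measures with the same limit can thus converge at different speeds. The linear dependence on $R$ cannot be improved. We do not claim that the last line of the table is sharp. It does improve on the order $\Delta^{1/4}$ for $\ell\ge3$, even in the risk-neutral case.

The main difficulty is visible for AVaR. Its worst-case noise law is a normal law with a tail removed. Up to logarithms, its Wasserstein distance from the normal law with the same mean is $\Delta^{1/4}$, so coupling the two schemes step by step is too crude. We compare one state of the first scheme with a probability distribution of states of the second, and we penalize the relative entropy of this distribution \emph{after} Gaussian smoothing.

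Several ingredients are borrowed. Lemma \ref{l:perturb} is a sup-convolution form of the perturbation of coefficients used in \cite{K99,RY}. Lemma \ref{l:split} uses Gaussian conditioning in the manner of stochastic localization \cite{El}. Gaussian smoothing was combined with Talagrand's inequality by Zhai \cite{Zh} to prove a central limit theorem, and the coupling in Lemma \ref{l:step} is related to the shifted chain rule of Altschuler and Chewi \cite{AC}. The use of Carath\'eodory's theorem in \S\ref{s:accuracy} has a precedent in the analysis of nonconvex differential inclusions \cite{Sa}.

In \S\ref{s:found} we introduce the risk measures, and in \S\ref{s:problem} the two control problems. In \S\ref{s:perturbed} we perturb the coefficients. The mollifications of \S\ref{s:moll} reduce a general scheme to one with normal noise and an uncertain mean. In \S\ref{s:accuracy} we let the step of that scheme tend to zero and prove the main theorem. Particular risk measures and lower bounds are treated in \S\ref{s:examples}.

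\section{Foundations}\label{s:found}

The time step is $\Delta=h^2=T/N\le1$, and $t_i=ih^2$. We use the following notation.
\begin{itemize}\itemsep0pt
\item $|\cdot|$ is the Euclidean norm of a vector, matrix, or tensor.
\item All laws have finite second moments. The mean of $\nu$ is $\bar\nu$, and $\Wc$ is the quadratic Wasserstein distance.
\item $\Ns(m,\varSigma)$ is a normal law, and $\Ns$ is the standard normal law on $\Rb^d$.
\item $\xi\in\Rb^d$ and $\chi\in\Rb^n$ are standard normal vectors.
\item $C$ denotes positive constants that depend only on $n$, $d$, $T$, and the numbers $K$, $k$ in our assumptions.
\end{itemize}

\subsection{Coherent $g$-Evaluations}

Let $W$ be a $d$-dimensional Brownian motion with its completed filtration. Let $G\subset\Rb^d$ be convex and compact, and let $g(z)=\max_{\gamma\in G}\gamma\cdot z$. The $g$-evaluation $\rho^g_{t,T}[X]$ of a square integrable cost $X$ is the value $Y_t$ of the solution of
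\[
-\dd Y_s=g(Z_s)\dd s-Z_s\dd W_s,\qquad Y_T=X .
\]
If $X$ depends only on the increments of $W$ after time $t$, then (see \cite{BE})
\begin{equation}\label{dual}
\rho^g_{t,T}[X]=\sup_\gamma\Eb^\gamma[X].
\end{equation}
Here $\gamma$ runs over the $G$-valued processes that are progressively measurable with respect to these increments. The symbol $\Eb^\gamma$ refers to the Girsanov measure under which $W_s-W_t-\int_t^s\gamma_r\dd r$ is a Brownian motion.

\subsection{One-Step Risk Measures}

We specify a coherent one-step measure by a nonempty set $\Ac$ of laws of the normalized noise $y\in\Rb^d$:
\[
\varrho[\phi]=\sup_{Q\in\Ac}\int\phi(y)\,Q(\mathrm{d}y).
\]
The set $\Ac$ depends on $h$. The driver associated with it is determined by the risk of linear functions:
\begin{equation}\label{driver}
g(z)=h^{-1}\sup_{Q\in\Ac}z\cdot\bar Q,\qquad G=h^{-1}\,\overline{\operatorname{conv}}\,\{\bar Q:Q\in\Ac\}.
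\end{equation}
For $\phi\in C^k(\Rb^d)$ we define the seminorm
\[
\|\phi\|_{k,R}=\max_{1\le j\le k}\ \sup_y\ R^{j-1}e^{-|y|^2/R^2}\,|D^j\phi(y)| .
\]

\begin{assumption}\label{a:risk}
Numbers $K\ge1$, $R\ge2$, and an integer $k\ge1$ are given. For every $Q\in\Ac$ there is a law $\widetilde Q$ with the same mean such that $\Wc(Q,\widetilde Q)\le KRh$ and
\begin{equation}\label{range}
\Big|\int\phi\dd\widetilde Q-\int\phi\dd\Ns\Big|\le Kh\,\|\phi\|_{k,R}\qquad\text{whenever }\|\phi\|_{k,R}<\infty .
\end{equation}
\end{assumption}

The existence of the integral is a part of \eqref{range}. Neither law invariance nor absolute continuity is required. In all our examples but one, $\widetilde Q=Q$.

Linear test functions give $|\bar Q|\le Kh$, so $G$ lies in the ball of radius $K$. The function $|y|^2e^{|y|^2/(2R^2)}$ has seminorm at most $CR$. Therefore,
\begin{equation}\label{moment}
\int|y|^2e^{|y|^2/(2R^2)}\,\widetilde Q(\mathrm{d}y)\le C\qquad\text{if }Rh\le1 .
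\end{equation}
We call a set of laws \emph{regular} if their means have norm at most $Kh$ and their second moments are at most $C$. If $Rh\le1$, then $\Ac$ and the set of the laws $\widetilde Q$ are regular. So is the set
\[
\Gc_h=\{\Ns(h\gamma,I):\gamma\in G\},
\]
which has the same driver.

\subsection{Relative Entropy}

Let $H(\mu\,|\,\mu')$ denote relative entropy. We use its chain rule, its joint convexity, and the fact that it does not increase when the same Markov kernel is applied to both laws (\emph{data processing}); see \cite{DE}. We also use the bound $H(\mu\,|\,\mu')\le\int(\mathrm{d}\mu/\mathrm{d}\mu'-1)^2\dd\mu'$ and the relations
\begin{gather}
\int\phi\dd\mu\le H(\mu\,|\,\mu')+\log\int e^{\phi}\dd\mu',\label{DV}\\
H\big(\mu\,|\,\Ns(m,\varSigma)\big)=H\big(\mu\,|\,\Ns(\bar\mu,\varSigma)\big)+\tfrac12(\bar\mu-m)^\top\varSigma^{-1}(\bar\mu-m),\label{pyth}\\
\Wc\big(\mu,\Ns(m,\varSigma)\big)^2\le2\lambda\,H\big(\mu\,|\,\Ns(m,\varSigma)\big)\qquad\text{if }0<\varSigma\le\lambda I .\label{tal}
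\end{gather}
The last one is Talagrand's inequality \cite{Ta}.

\section{The Risk-Averse Control Problems}\label{s:problem}

\subsection{Problem Formulation}

Let $U$ be a compact set of control values. We consider the controlled diffusion in $\Rb^n$,
\[
\dd X_s=b(s,X_s,u_s)\dd s+\sigma(s,X_s,u_s)\dd W_s,\qquad X_t=x,
\]
where $u$ is $U$-valued and progressively measurable with respect to the increments of $W$ after $t$. The optimal value function is
\[
V(t,x)=\inf_u\ \rho^g_{t,T}\Big[\int_t^Tc(s,X_s,u_s)\dd s+\varPsi(X_T)\Big],
\]
with $g$ given by \eqref{driver}. For a grid point $t$, we write $V_h(t,x)$ for the infimum over the controls that are constant on the intervals $[t_j,t_{j+1})$.

\begin{assumption}\label{a:data}
Each of the functions $\mu=b,\sigma,c,\varPsi$ is continuous and satisfies
\[
|\mu|\le K,\qquad|\mu(t,x,\alpha)-\mu(s,z,\alpha)|\le K\big(|t-s|^{1/2}+|x-z|\big).
\]
\end{assumption}

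This assumption is in force throughout the paper.

\subsection{Dynamic Programming Equations}

For $\beta=(s,z,\alpha)\in[0,T]\times\Rb^n\times U$ we write $b^\beta=b(s,z,\alpha)$, and similarly $\sigma^\beta$ and $c^\beta$. We define
\[
[S^\beta_\Ac\phi](x)=h^2c^\beta+\sup_{Q\in\Ac}\int\phi\big(x+h^2b^\beta+h\sigma^\beta y\big)\,Q(\mathrm{d}y).
\]
The Markov decision problem with the nested measure $\varrho$ is described by the equations of \cite{R10}:
\begin{equation}\label{DP}
v_N^\Ac=\varPsi,\qquad v^\Ac_i(x)=\inf_{\alpha\in U}\big[S_\Ac^{(t_i,x,\alpha)}v^\Ac_{i+1}\big](x).
\end{equation}
Backward induction gives a \emph{comparison principle}. Suppose bounded continuous functions $w_i$ satisfy $w_N\le\varPsi+\eta$ and $w_i(z)\le[S_\Ac^{(t_i,z,\alpha)}w_{i+1}](z)+\eta h^2$ for all $i<N$, $z$, and $\alpha$, with some $\eta\ge0$. Then $w_i\le v_i^\Ac+\eta(1+T)$.

We measure the distance of $(t,x)$ from $\beta=(s,z,\alpha)$ by
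\[
d_\beta(t,x)=|t-s|+\frac{|x-z|^2}{1+|x-z|^2}.
\]

\begin{lmm}\label{l:lip}
Let $\Ac$ be regular, let $Y'$ have a law in $\Ac$, and let $\Eb Y=\Eb Y'$. For $\beta=(s,z,\alpha)$ and $\beta'=(t_i,x',\alpha)$, put $X=x+h^2b^\beta+h\sigma^\beta Y$ and $X'=x'+h^2b^{\beta'}+h\sigma^{\beta'}Y'$. Then
\begin{equation}\label{onestep}
\Eb|X'-X|^2\le(1+Ch^2)|x'-x|^2+Ch^2\big(d_\beta(t_i,x)+\Eb|Y'-Y|^2\big).
\end{equation}
Moreover, $|v_i^\Ac|\le K(1+T)$, the functions $v_i^\Ac$ have a common Lipschitz constant $L\le C$, and $|v_i^\Ac-v_{i+1}^\Ac|\le Ch$.
\end{lmm}

\begin{proof}
Let $\theta^2=|x'-x|^2+d_\beta(t_i,x)$. The coefficients are bounded, so their values at $\beta$ and $\beta'$ differ by at most $C\theta$. The vector
\[
X'-X-(x'-x)=h^2(b^{\beta'}-b^\beta)+h(\sigma^{\beta'}-\sigma^\beta)Y'+h\sigma^\beta(Y'-Y)
\]
has a mean of norm at most $Ch^2\theta$ and a second moment at most $Ch^2(\theta^2+\Eb|Y'-Y|^2)$. This gives \eqref{onestep}. With $\beta=(t_i,x,\alpha)$ and $Y=Y'$, it shows that the Lipschitz constants satisfy $L_i\le Kh^2+(1+Ch^2)L_{i+1}$. The two remaining bounds follow from \eqref{DP}.
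\end{proof}

\section{The Perturbed Problem}\label{s:perturbed}

We need to use the coefficients at one point while the system is at another. The next lemma allows this at a quadratic price.

\begin{lmm}\label{l:perturb}
Let $\eps>0$, and let $\Ac$ and $\Ac'$ be regular. Suppose every law in $\Ac$ is within $\Wc$-distance $K\eps$ of a law in $\Ac'$ with the same mean. Then $L$-Lipschitz functions $f_i$ exist such that $|f_i-v_i^\Ac|\le C\eps$ and, for all $i<N$, $x$, and $\beta$,
\begin{equation}\label{pert}
f_i(x)\le[S^\beta_{\Ac'}f_{i+1}](x)+Ch^2\big(\eps+d_\beta(t_i,x)/\eps\big).
\end{equation}
In particular, $v_i^\Ac\le v_i^{\Ac'}+C\eps$.
\end{lmm}

\begin{proof}
Let $\lambda_i=e^{\lambda(T-t_i)}$ with a constant $\lambda>0$, and define
\[
f_i(x)=\sup_{x'}\big\{v_i^\Ac(x')-\lambda_i|x'-x|^2/\eps\big\}.
\]
This function is $L$-Lipschitz, and $0\le f_i-v_i^\Ac\le L^2\eps/4$. Fix $x$, $x'$, and $\beta$, and use the notation of Lemma \ref{l:lip}. Couple any $Y'$ whose law is in $\Ac$ optimally with a vector $Y$ having the corresponding law in $\Ac'$. We have
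\[
v_{i+1}^\Ac(X')\le f_{i+1}(X)+\lambda_{i+1}|X'-X|^2/\eps,\qquad c^{\beta'}\le c^\beta+C(\eps+\theta^2/\eps).
\]
Equations \eqref{DP} and \eqref{onestep} then yield
\[
v_i^\Ac(x')\le[S^\beta_{\Ac'}f_{i+1}](x)+\lambda_{i+1}(1+Ch^2)|x'-x|^2/\eps+C\lambda_{i+1}h^2\big(\eps+d_\beta(t_i,x)/\eps\big).
\]
We choose $\lambda$ so that $\lambda_{i+1}(1+Ch^2)\le\lambda_i$, and \eqref{pert} follows. The last assertion results from $\beta=(t_i,x,\alpha)$ and the comparison principle.
\end{proof}

We shall use \eqref{pert} with $\Ac'=\Ac$ in an integrated form. The integrals in $S_\Ac^\beta f_{i+1}$ are $L$-Lipschitz in $x$. Hence the supremum is attained within $\eps h^2$ by a law $Q_x\in\Ac$ that is constant on the cubes of a sufficiently fine partition. Given a law $\nu$ on $\Rb^n$, let $\varTheta$ have the law $\nu$, let $Y$ have the conditional law $Q_\varTheta$, and put
\begin{equation}\label{nuplus}
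\nu^+=\Law\big(\varTheta+h^2b^\beta+h\sigma^\beta Y\big).
\end{equation}
Then $\bar\nu^+=\bar\nu+h^2(b^\beta+\sigma^\beta\gamma)$, where $\gamma=\Eb Y/h\in G$, and
\begin{equation}\label{pert-int}
\int f_i\dd\nu\le h^2c^\beta+\int f_{i+1}\dd\nu^++Ch^2\Big(\eps+\frac1\eps\int d_\beta(t_i,x)\,\nu(\mathrm{d}x)\Big).
\end{equation}

From now on we write $\hat v^h(t_i,x)=v_i^{\Gc_h}(x)$. This function is close to the value of the problem with piecewise-constant controls.

\begin{lmm}\label{l:euler}
For all $i$ and $x$ we have $|\hat v^h(t_i,x)-V_h(t_i,x)|\le Ch$.
\end{lmm}

\begin{proof}
For a piecewise-constant control $u$, define $\hat X_i=x$ and
\[
\hat X_{j+1}=\hat X_j+h^2b(t_j,\hat X_j,u_{t_j})+h\sigma(t_j,\hat X_j,u_{t_j})Y_j,\qquad Y_j=(W_{t_{j+1}}-W_{t_j})/h .
\]
The usual Gronwall estimate for the Euler scheme gives $\Eb^\gamma|X_s-\hat X_j|^2\le Ch^2$ for $s\in[t_j,t_{j+1}]$, uniformly in $u$ and $\gamma$. With an error at most $Ch$, we may thus replace the cost in \eqref{dual} by
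\[
\hat\xi=\sum_{j=i}^{N-1}h^2c(t_j,\hat X_j,u_{t_j})+\varPsi(\hat X_N).
\]

Given $u$, let $\gamma$ on $[t_j,t_{j+1})$ be a Borel function of $(\hat X_j,u_{t_j})$ that nearly attains the supremum in \eqref{DP} for $\Gc_h$. Then $\Eb^\gamma\hat\xi\ge\hat v^h(t_i,x)-h$. Hence $\hat v^h\le V_h+Ch$.

Conversely, for every $\gamma$, the conditional law of $Y_j$ given the past belongs to the regular set
\[
\Ac_0=\big\{Q:\ \bar Q\in hG,\ \Wc\big(Q,\Ns(\bar Q,I)\big)\le Kh\big\}.
\]
Indeed, $Y_j$ is the sum of a conditionally standard normal vector and a vector with values in $hG$. Let $u_{t_j}$ be a Borel function of $\hat X_j$ that nearly attains the infimum in \eqref{DP} for $\Ac_0$. Then $\Eb^\gamma\hat\xi\le v_i^{\Ac_0}(x)+h$ for all $\gamma$. Finally, $v_i^{\Ac_0}\le v_i^{\Gc_h}+Ch$ by Lemma \ref{l:perturb}.
\end{proof}

\section{Mollification of the Value Function}\label{s:moll}

\subsection{Splitting of a Distribution}

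For a law $\nu$ on $\Rb^n$ and matrices $\varSigma>0$, $\varLambda\ge0$, we define
\[
\Dc(\nu;\varSigma,\varLambda)=H\big(\nu*\Ns(0,\varLambda)\ \big|\ \Ns(\bar\nu,\varSigma+\varLambda)\big).
\]
This quantity is translation invariant in $\nu$. By data processing, it is nonincreasing in $\varLambda$. If $\varSigma+\varLambda\le3\eps^2I$, then \eqref{tal} gives
\begin{equation}\label{var}
\int|x-\bar\nu|^2\,\nu(\mathrm{d}x)\le6\eps^2\big(n+2\Dc(\nu;\varSigma,\varLambda)\big).
\end{equation}
The following lemma extracts an exactly normal increment from $\nu$. The discrepancy in the mean is paid for by a decrease of $\Dc$.

\begin{lmm}\label{l:split}
Let $B$ be an $n\times d$ matrix with $|B|\le\eps$, let $\varSigma+\varLambda\le3\eps^2I$, and put $\varSigma_+=\varSigma+BB^\top$. Suppose that either $\varLambda=\varLambda_+=0$, or $\varLambda>0$ and
\begin{equation}\label{precision}
\varLambda_+^{-1}+\varSigma_+^{-1}=\varLambda^{-1}+\varSigma^{-1}.
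\end{equation}
If $\Dc(\nu;\varSigma_+,\varLambda_+)<\infty$, then a random law $\nu'$ and a standard normal vector $\xi$ exist on a common probability space such that $\Eb\nu'=\nu$, the vector $\zeta=\bar\nu'-\bar\nu-B\xi$ has mean zero, and
\[
\Eb\,\Dc(\nu';\varSigma,\varLambda)+\frac{\Eb|\zeta|^2}{8\eps^2}\le\Dc(\nu;\varSigma_+,\varLambda_+).
\]
\end{lmm}

\begin{proof}
We may assume that $\bar\nu=0$. Under a reference measure $\Pb_0$, let $Y$, $\varTheta-BY$, and $O-\varTheta$ be independent, with the laws $\Ns$, $\Ns(0,\varSigma)$, and $\Ns(0,\varLambda)$. Then $\varTheta$ has the law $\Ns(0,\varSigma_+)$. Define $\Pb$ by giving $\varTheta$ the law $\nu$ and keeping the conditional law of $(Y,O)$ given $\varTheta$.

Suppose $\varLambda>0$. The pair $(Y,O)$ is a linear Gaussian observation of $\varTheta$. Its information matrix is the posterior precision minus the prior precision under $\Pb_0$, that is, $\varSigma^{-1}+\varLambda^{-1}-\varSigma_+^{-1}=\varLambda_+^{-1}$. The least squares estimator of $\varTheta$ is therefore a sufficient statistic with the conditional law $\Ns(\varTheta,\varLambda_+)$. If $\varLambda=0$, the same is true of $O=\varTheta$. In both cases,
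\[
H\big(\Pb^{Y,O}\,|\,\Pb_0^{Y,O}\big)=\Dc(\nu;\varSigma_+,\varLambda_+).
\]

Let $\nu'$ be the conditional law of $\varTheta$ given $Y$ under $\Pb$. Given $Y$, the law of $O$ is $\nu'*\Ns(0,\varLambda)$ under $\Pb$, and $\Ns(BY,\varSigma+\varLambda)$ under $\Pb_0$. By the chain rule and \eqref{pyth},
\[
\Dc(\nu;\varSigma_+,\varLambda_+)\ge H(\Pb^Y\,|\,\Ns)+\Eb\,\Dc(\nu';\varSigma,\varLambda)+\frac{\Eb|\bar\nu'-BY|^2}{6\eps^2}.
\]
By \eqref{tal}, we can couple $Y$ with $\xi$ so that $\Eb|Y-\xi|^2\le2H(\Pb^Y\,|\,\Ns)$. Since $\zeta=(\bar\nu'-BY)+B(Y-\xi)$, we have
\[
|\zeta|^2\le\tfrac43|\bar\nu'-BY|^2+4\eps^2|Y-\xi|^2,
\]
and the asserted inequality follows. Finally, $\Eb\nu'=\nu$ and $\Eb\xi=0$ imply $\Eb\zeta=0$.
\end{proof}

\subsection{The Upper Estimate}

In the rest of this section we assume that $Rh\le1$ and that \emph{every law in $\Ac$ itself satisfies \eqref{range}}. We first show that one step of the scheme increases the smoothed entropy by at most $Ch^2$. Without smoothing this fails for AVaR.

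\begin{lmm}\label{l:step}
Let $\eps=3KRh$, $\varSigma=2\eps^2I$, $\varLambda=\eps^2I$, $B=h\sigma^\beta$, and $\varSigma_+=\varSigma+BB^\top$. Define $\varLambda_+$ by \eqref{precision} and $\nu^+$ by \eqref{nuplus}. Then
\[
\Dc(\nu^+;\varSigma_+,\varLambda_+)\le\Dc(\nu;\varSigma,\varLambda)+Ch^2 .
\]
\end{lmm}

\begin{proof}
Put $r=2R$.

\emph{Step 1: Smoothing of one law.} Fix $Q\in\Ac$. Let $S'$ have the law $Q*\Ns(0,r^2I)$, with density $p'$, and let $S$ have the law $\Ns(0,(r^2+1)I)$, with density $p$. Let $\phi_s(y)$ be the density of $\Ns(y,r^2I)$ at the point $s$. For $j\le k$ we have $|D^j\phi_s(y)|\le CR^{-d-j}e^{-|s-y|^2/(12R^2)}$. Since $|y|^2+|s-y|^2/12\ge|s|^2/13$, condition \eqref{range} gives
\[
|p'(s)-p(s)|\le Kh\|\phi_s\|_{k,R}\le ChR^{-d-1}e^{-|s|^2/(13R^2)}.
\]
Also, $1/p(s)\le CR^de^{|s|^2/(8R^2)}$. As $\frac2{13}>\frac18$, we obtain
\[
J:=H(\Law S'\,|\,\Law S)\le\int\frac{(p'-p)^2}{p}\dd s\le\frac{Ch^2}{R^2}.
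\]

\emph{Step 2: A decomposition of $S'$.} We claim that $S'=Z+\eta$, where $Z$ has exactly the law $\Ns(0,(r^2+\frac12)I)$ and
\begin{equation}\label{eta}
\Eb\,H\big(\Law(\eta\,|\,Z)\ \big|\ \Ns(0,\tfrac12I)\big)\le Ch^2 .
\end{equation}
For independent $Z_0$ and $\eta_0$ with these two normal laws, the conditional law of $Z_0$ given $Z_0+\eta_0=s$ is $P_s=\Ns(\theta s,\frac\theta2I)$, where $\theta=(r^2+\frac12)/(r^2+1)$. Thus $H(P_s\,|\,P_{s'})\le|s-s'|^2$.

By \eqref{tal}, we can couple $S$ and $S'$ so that $\Eb|S-S'|^2\le2(r^2+1)J$. We draw $Z$ from $P_S$ and put $\eta=S'-Z$. Then $Z$ has the law of $Z_0$. The chain rule and convexity give
\[
H\big(\Law(Z,S')\ \big|\ \Law(Z_0,Z_0+\eta_0)\big)\le J+\Eb\,H(P_S\,|\,P_{S'})\le(2r^2+3)J\le Ch^2 .
\]
The left side equals the left side of \eqref{eta}, by the chain rule with conditioning on $Z$.

\emph{Step 3: Conclusion.} Put $a=BB^\top$. To an eigenvalue $\eps^2s$ of $a$ there corresponds the eigenvalue $\eps^2\big(1-\frac{s}{4+3s}\big)$ of $\varLambda_+$. Hence $\varLambda_+\ge\varLambda-a/2$, and it suffices to bound $\Dc(\nu^+;\varSigma_+,\varLambda-a/2)$. By translation invariance we may assume that $b^\beta=0$.

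Apply Step 2 conditionally on $\varTheta$, with the countably many laws $Q=Q_\varTheta$. The resulting $Z$ is independent of $\varTheta$. Our choice of $\eps$ ensures that $\varLambda_0=\varLambda-(r^2+\frac12)a\ge0$. Let $Z_1$ have the law $\Ns(0,\varLambda_0)$ and be independent of all other variables. Put $O=\varTheta+BZ+Z_1$. Then
\[
\Law(O)=\nu*\Ns(0,\varLambda),\qquad\Law(O+B\eta)=\Law(\varTheta+BS'+Z_1)=\nu^+*\Ns(0,\varLambda-a/2).
\]
Conditioning on $(\varTheta,Z,Z_1)$ is finer than conditioning on $O$. The chain rule, convexity, and \eqref{eta} therefore yield
\[
H\big(\Law(O,\eta)\ \big|\ \Ns(\bar\nu,\varSigma+\varLambda)\otimes\Ns(0,\tfrac12I)\big)\le\Dc(\nu;\varSigma,\varLambda)+Ch^2 .
\]
The map $(O,\eta)\mapsto O+B\eta$ sends the reference law to $\Ns(\bar\nu,\varSigma_++\varLambda-a/2)$. Data processing and \eqref{pyth} complete the proof.
\end{proof}

\begin{prpstn}\label{p:upper}
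For all $i$ we have $v_i^\Ac\le v_i^{\Gc_h}+CRh$.
\end{prpstn}

\begin{proof}
Take $\eps$, $\varSigma$, $\varLambda$ from Lemma \ref{l:step}, and $f_i$ from Lemma \ref{l:perturb} with $\Ac'=\Ac$. Define the penalty and the mollified function by
\[
\Ec(\nu,z)=\eps\,\Dc(\nu;\varSigma,\varLambda)+\frac{|\bar\nu-z|^2}{8\eps},\qquad
w_i(z)=\sup_\nu\Big\{\int f_i\dd\nu-\mu_i\,\Ec(\nu,z)\Big\},
\]
where $\mu_i=1+\mu(T-t_i)$ with a constant $\mu>0$. Translation of $\nu$ shows that $w_i$ is $L$-Lipschitz. By \eqref{var},
\begin{equation}\label{spread}
\int|x-z|^2\,\nu(\mathrm{d}x)\le C\eps\big(\eps+\Ec(\nu,z)\big).
\end{equation}
This implies $w_i\le f_i+C\eps$. The choice $\nu=\Ns(z,\varSigma)$ gives $w_i\ge f_i-C\eps$.

Fix $\beta=(t_i,z,\alpha)$ and a law $\nu$ with $\Ec(\nu,z)<\infty$. By \eqref{pert-int} and \eqref{spread},
\[
\int f_i\dd\nu\le h^2c^\beta+\int f_{i+1}\dd\nu^++C_1h^2\big(\eps+\Ec(\nu,z)\big),
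\]
and $\bar\nu^+=\bar\nu+h^2(b^\beta+\sigma^\beta\gamma)$ with $\gamma\in G$. We set $\mu=C_1$. Apply Lemma \ref{l:split} to $\nu^+$ with $B=h\sigma^\beta$, and put
\[
z'=z+h^2b^\beta+h\sigma^\beta(\xi+h\gamma).
\]
Then $\bar\nu'-z'=\bar\nu-z+\zeta$. Since $\Eb\zeta=0$, Lemmas \ref{l:split} and \ref{l:step} give $\Eb\,\Ec(\nu',z')\le\Ec(\nu,z)+C\eps h^2$. Using $\Eb\nu'=\nu^+$, we obtain
\begin{align*}
\int f_i\dd\nu-\mu_i\Ec(\nu,z)&\le h^2c^\beta+\Eb\Big[\int f_{i+1}\dd\nu'-\mu_{i+1}\Ec(\nu',z')\Big]+C\eps h^2\\
&\le h^2c^\beta+\Eb\,w_{i+1}(z')+C\eps h^2\ \le\ [S^\beta_{\Gc_h}w_{i+1}](z)+C\eps h^2 .
\end{align*}
We take the supremum over $\nu$ and apply the comparison principle.
\end{proof}

\subsection{The Lower Estimate}

For the opposite inequality we use an exponential average. It produces a variance term, which absorbs the difference between the noise laws. In the next lemma $\xi$ and $\chi$ are independent.

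\begin{lmm}\label{l:exp}
A number $\vartheta\in(0,\frac14]$, depending only on $K,k,n,d,T$, exists with the following property. Let $|B|\le\vartheta/R$, let $\phi:\Rb^n\to\Rb$ be $L$-Lipschitz, and put
\[
w(x)=\log\Eb\,e^{\phi(x+\chi)},\qquad\phi^G(x)=\sup_{\gamma\in G}\Eb\,\phi\big(x+B(\xi+h\gamma)\big).
\]
Then
\[
\log\Eb\,e^{\phi^G(\chi)}\le\sup_{Q\in\Ac}\int w(By)\,Q(\mathrm{d}y)+Ch^2 .
\]
\end{lmm}

\begin{proof}
The constants below do not depend on $\vartheta$. We may assume that $w(0)=0$. Let $p=Dw(0)$, so that $|p|\le L$. Define
\[
\psi(x)=\phi(x)-p\cdot x,\qquad u(x)=\exp\big(\tfrac12\psi(x+p)+\tfrac14|p|^2\big),\qquad\Uc(y)=\Eb\,u^2(\chi+By).
\]
The identity $\Eb[e^{p\cdot\chi}F(\chi)]=e^{|p|^2/2}\,\Eb F(\chi+p)$ shows that
\[
\log\Uc(y)=w(By)-p\cdot By .
\]
Hence $\Uc(0)=1$ and $D\Uc(0)=0$. Since $\log u$ is $L$-Lipschitz and $\Eb\,u^2(\chi)=1$, we have $u(x)\le Ce^{L|x|}$.

\emph{Step 1: The variance term.} By \eqref{DV}, applied to $\psi/2$,
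\[
\phi^G(x)\le p\cdot x+h\,g(B^\top p)+K^2h^2+2\log\Eb\,e^{\psi(x+B\xi)/2}.
\]
Let $\Vc=\Eb\operatorname{Var}\big[u(\chi+B\xi)\,|\,\chi\big]$. We take exponentials, integrate, and use the same identity and $\log s\le s-1$. This gives
\begin{equation}\label{gain}
\log\Eb\,e^{\phi^G(\chi)}\le h\,g(B^\top p)+K^2h^2+\Eb\,\Uc(\xi)-1-\Vc .
\end{equation}

\emph{Step 2: Derivatives of $\Uc$.} Choose orthonormal coordinates in $\Rb^n$ in which $BB^\top$ is diagonal, with entries $s_l^2\le1$. The law $\mu$ of $\chi+B\xi$ is the product of the laws $\Ns(0,1+s_l^2)$. Let $\hat u_m$ be the coefficients of $u$ in the orthonormal Hermite basis of $L^2(\mu)$. Conditioning on $\chi$ multiplies $\hat u_m$ by $\prod_l(1+s_l^2)^{-m_l/2}$. Therefore, for every $l$,
\[
\Vc=\sum_m\hat u_m^2\Big(1-\prod_{l'}(1+s_{l'}^2)^{-m_{l'}}\Big)\ge\frac{s_l^2}2\,\|u-u_l\|_{L^2(\mu)}^2,
\]
where $u_l$ is the $\mu$-average of $u$ in the $l$th coordinate.

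Let $\varphi$ be the density of $\chi$, and let $F(x)=\int u^2(x')\varphi(x'-x)\dd x'$. Since $u_l$ does not depend on $x_l$,
\[
\partial_lD^{j-1}F(x)=(-1)^j\int(u-u_l)(u+u_l)(x')\,(\partial_lD^{j-1}\varphi)(x'-x)\dd x' .
\]
We apply the Cauchy--Schwarz inequality in $L^2(\mu)$. The density of $\mu$ is at least $2^{-n/2}\varphi$, and $\varphi(x'-x)^2/\varphi(x')=e^{|x|^2}\varphi(x'-2x)$. For $1\le j\le\max(k,2)$ we obtain
\begin{align*}
s_l^2\,|\partial_lD^{j-1}F(x)|^2&\le C\,\Vc\,e^{|x|^2}\int e^{2L|x'|}(1+|x'-x|)^{2j}\varphi(x'-2x)\dd x'\\
&\le C\,\Vc\,e^{2|x|^2}.
\end{align*}
Now $\Uc(y)=F(By)$, and the $l$th row of $B$ has norm $s_l$. Consequently,
\begin{equation}\label{derU}
|D^j\Uc(y)|\le C\,|B|^{j-1}\sqrt{\Vc}\,e^{|B|^2|y|^2},\qquad1\le j\le\max(k,2).
\end{equation}

\emph{Step 3: Change of the noise law.} Fix $Q\in\Ac$. By \eqref{derU}, $\|\Uc\|_{k,R}\le C\sqrt\Vc$. Thus \eqref{range} gives
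\[
\Eb\,\Uc(\xi)\le\int\Uc\dd Q+Ch\sqrt\Vc .
\]
Next, $\Uc-1\le\log\Uc+(\Uc-1)^2/\Uc$. We use \eqref{derU} with $j=2$, the equality $D\Uc(0)=0$, and the bound $1/\Uc(y)\le e^{2L|By|}\le Ce^{|B|^2|y|^2}$, to get
\[
\frac{(\Uc(y)-1)^2}{\Uc(y)}\le C\,\Vc\,|B|^2|y|^4e^{3|B|^2|y|^2}\le C\vartheta^2\,\Vc\,|y|^2e^{|y|^2/(2R^2)} .
\]
By \eqref{moment}, the integral of this expression with respect to $Q$ is at most $\Vc/2$ when $\vartheta$ is small enough. Substitution into \eqref{gain} yields
\[
\log\Eb\,e^{\phi^G(\chi)}\le\int w(By)\,Q(\mathrm{d}y)+\big[h\,g(B^\top p)-p\cdot B\bar Q\big]+K^2h^2+Ch\sqrt\Vc-\Vc/2 .
\]
The last three terms sum to at most $Ch^2$. By \eqref{driver}, the term in brackets can be made arbitrarily small.
\end{proof}

\begin{prpstn}\label{p:lower}
For all $i$ we have $v_i^{\Gc_h}\le v_i^\Ac+CRh$.
\end{prpstn}

\begin{proof}
Let $\eps=KRh/\vartheta$, and take $f_i$ from Lemma \ref{l:perturb} with both sets equal to $\Gc_h$. Define
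\[
[\mathcal R f](z)=\eps\log\Eb\,e^{f(z+\eps\chi)/\eps},\qquad w_i=\mathcal Rf_i .
\]
Since $f_i$ is $L$-Lipschitz, $|w_i-f_i|\le C\eps$. Fix $\beta=(t_i,z,\alpha)$. By \eqref{pert},
\[
f_i-e\le S^\beta_{\Gc_h}f_{i+1},\qquad\text{where}\quad e(x)=Ch^2\big(\eps+|x-z|^2/\eps\big).
\]
Consider the probability measure with density proportional to $e^{f_i(z+\eps\chi)/\eps}$. This density is at most $Ce^{L|\chi|}$, so the second moment of $\chi$ under it is at most $C$. Jensen's inequality for this measure gives $[\mathcal R(f_i-e)](z)\ge w_i(z)-C\eps h^2$.

We apply Lemma \ref{l:exp} with $B=h\sigma^\beta/\eps$ and $\phi(x)=f_{i+1}(z+h^2b^\beta+\eps x)/\eps$, and conclude that
\[
w_i(z)\le\big[\mathcal R\,S^\beta_{\Gc_h}f_{i+1}\big](z)+C\eps h^2\le[S^\beta_\Ac w_{i+1}](z)+C\eps h^2 .
\]
The comparison principle completes the proof.
\end{proof}

\section{Accuracy of the Approximation}\label{s:accuracy}

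It remains to compare the scheme for $\Gc_h$ with the continuous-time problem. We compare it first with the same scheme on a finer grid. The decisions made on the fine grid are stored in a measure $\pi$, and the coarse scheme executes them with a delay. Only finitely many integrals of $\pi$ matter, so the stored decisions can always be regrouped into a full step.

\begin{prpstn}\label{p:refine}
Let $\delta^2=h^2/J$ with a positive integer $J$. For all $i$ and $x$ we have $\hat v^h(t_i,x)\le\hat v^\delta(t_i,x)+Ch$, where $C$ does not depend on $J$.
\end{prpstn}

\begin{proof}
Let $M=n(n+1)/2+2$ and $\eps=K\sqrt M\,h$. Take $f_i$ from Lemma \ref{l:perturb} with both sets equal to $\Gc_h$.

\emph{Step 1: The functional.} A \emph{configuration} $(s,z,i,\nu,\pi)$ consists of a point $s$ of the fine grid, a point $z\in\Rb^n$, an index $i$, a law $\nu$ on $\Rb^n$, and a finitely supported nonnegative measure $\pi$ on $[0,T]\times\Rb^n\times U$. We require the total mass to be $|\pi|=s-t_i\le Mh^2$. Put
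\[
\varSigma_\pi=2\eps^2I-\int\sigma^\beta(\sigma^\beta)^\top\pi(\mathrm{d}\beta),\qquad\text{so that}\quad\eps^2I\le\varSigma_\pi\le2\eps^2I .
\]
We also require $\Dc(\nu;\varSigma_\pi,0)<\infty$. For $e\in\Rb^n$ define
\[
\ell_\beta(e)=\max_{\gamma\in G}\Big\{e\cdot(b^\beta+\sigma^\beta\gamma)-\frac{h^2}2|\gamma|^2\Big\},\qquad F(e,\pi)=|e|^2+2\int\ell_\beta(e)\,\pi(\mathrm{d}\beta).
\]
The maximizer $\gamma_\beta(e)$ is the projection of $(\sigma^\beta)^\top e/h^2$ on $G$, and $D\ell_\beta(e)=b^\beta+\sigma^\beta\gamma_\beta(e)$. It follows that $D_eF$ is Lipschitz with the constant $C_0=2+2MK^2$, and that
\begin{equation}\label{Fprop}
|D_eF(e,\pi)-2e|\le Ch^2,\qquad F(e,\pi)\ge\tfrac12|e|^2-Ch^4 .
\end{equation}
From now on $e=\bar\nu-z$. We set
\[
\Ec=\eps\,\Dc(\nu;\varSigma_\pi,0)+\frac{F(e,\pi)}{4C_0\eps}+C_1\eps .
\]
By \eqref{Fprop} and \eqref{var}, the constant $C_1$ can be chosen so that
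\begin{equation}\label{Eprop}
\Ec\ge\eps,\qquad\int|x-z|^2\,\nu(\mathrm{d}x)\le C\eps\,\Ec .
\end{equation}
With $\mu_i=e^{\mu(T-t_i)}$, and constants $C_2$ and $\mu$ to be chosen, define
\[
\Jc=\int f_i\dd\nu-\mu_i\,\Ec-\int\Big(c^\beta+\frac{C_2}\eps\,d_\beta(s,z)\Big)\pi(\mathrm{d}\beta).
\]

\emph{Step 2: A coarse step.} Suppose $|\pi|=Mh^2$. We construct a configuration with the same $(s,z)$, with mass $(M-1)h^2$, and with no smaller value of $\Jc$.

For fixed $(s,z,i,\nu)$, the functional $\Jc$ depends on $\pi$ through $\varSigma_\pi$ and the integral of one scalar function. Together with the mass, these are $M$ linear functionals of $\pi$. By Carath\'eodory's theorem for cones, we may assume that $\pi$ has at most $M$ atoms. Some atom $\beta$ then has weight at least $h^2$. Let $\pi^+$ be obtained by reducing that weight by $h^2$, and define $\nu^+$ by \eqref{nuplus}. We use the superscript $+$ for the configuration $(s,z,i+1,\nu^+,\pi^+)$.

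We have $\varSigma_{\pi^+}=\varSigma_\pi+h^2\sigma^\beta(\sigma^\beta)^\top$. The conditional law of $Y$ in \eqref{nuplus} has entropy at most $K^2h^2/2$ relative to $\Ns$. The chain rule, data processing, and \eqref{pyth} give
\[
\Dc(\nu^+;\varSigma_{\pi^+},0)\le\Dc(\nu;\varSigma_\pi,0)+K^2h^2/2 .
\]
Also, $e^+=e+h^2(b^\beta+\sigma^\beta\gamma)$ with $\gamma\in G$. By \eqref{Fprop} and the definition of $\ell_\beta$,
\[
F(e^+,\pi^+)\le F(e,\pi)-2h^2\ell_\beta(e)+2h^2e\cdot(b^\beta+\sigma^\beta\gamma)+Ch^4\le F(e,\pi)+Ch^4 .
\]
Hence $\Ec^+\le\Ec+C\eps h^2\le(1+Ch^2)\Ec$.

Since $d_\beta(t_i,x)\le Mh^2+2|x-z|^2+4d_\beta(s,z)$, relations \eqref{pert-int} and \eqref{Eprop} provide a constant $C_2$ for which
\[
\int f_i\dd\nu\le h^2c^\beta+\int f_{i+1}\dd\nu^++C_2h^2\big(\Ec+d_\beta(s,z)/\eps\big).
\]
With this $C_2$,
\[
\Jc^+-\Jc\ge\big(\mu_i-(1+Ch^2)\mu_{i+1}-C_2h^2\big)\Ec .
\]
We fix $\mu$ so large that the right side is nonnegative.

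\emph{Step 3: A fine step.} Suppose $s<T$ and $|\pi|<Mh^2$. The mass is a multiple of $\delta^2$, so $|\pi|+\delta^2\le Mh^2$. Fix any $\alpha\in U$, and let $\beta=(s,z,\alpha)$ and $\gamma=\gamma_\beta(e)$. Let $\pi'$ be obtained from $\pi$ by adding the weight $\delta^2$ at $\beta$. Apply Lemma \ref{l:split} to $\nu$, with $B=\delta\sigma^\beta$, $\varSigma=\varSigma_{\pi'}$, $\varSigma_+=\varSigma_\pi$, and $\varLambda=0$. Put
\[
z'=z+\delta^2b^\beta+\delta\sigma^\beta(\xi+\delta\gamma).
\]
We use primes for the random configuration $(s+\delta^2,z',i,\nu',\pi')$. Then $e'=e-\delta^2(b^\beta+\sigma^\beta\gamma)+\zeta$. We expand $F(\cdot,\pi')$ at $e$, and use $\Eb\zeta=0$ and \eqref{Fprop}:
\begin{align*}
\Eb F(e',\pi')&\le F(e,\pi)+2\delta^2\ell_\beta(e)-2\delta^2e\cdot(b^\beta+\sigma^\beta\gamma)+\tfrac12C_0\Eb|\zeta|^2+C\delta^2h^2\\
&\le F(e,\pi)+\tfrac12C_0\Eb|\zeta|^2+C\delta^2h^2 .
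\end{align*}
By Lemma \ref{l:split}, the decrease of the entropy pays for the term with $\zeta$. Thus $\Eb\,\Ec'\le\Ec+C\eps\delta^2$.

The first two derivatives of $|x|^2/(1+|x|^2)$ are bounded. For every atom $\beta'$ of $\pi'$ we therefore have $\Eb\,d_{\beta'}(s+\delta^2,z')\le d_{\beta'}(s,z)+C\delta^2$. Moreover, $d_\beta(s,z)=0$, $|\pi'|\le Mh^2$, and $\Eb\nu'=\nu$. Altogether,
\begin{equation}\label{fine}
\Jc\le\delta^2c^\beta+\Eb\,\Jc'+C\eps\delta^2 .
\end{equation}

\emph{Step 4: Induction.} We claim that, for a suitable constant $C_3$, all configurations satisfy
\[
\Jc\le\hat v^\delta(s,z)+C_3\eps\,(1+T-s).
\]
If $s=T$, then $N-i\le M$, and Lemmas \ref{l:lip} and \ref{l:perturb} give $f_i\le\varPsi+C\eps$. By \eqref{Eprop},
\[
\Jc\le\varPsi(z)+C\eps+C\sqrt{\eps\Ec}-\Ec\le\varPsi(z)+C\eps .
\]
For $s<T$ we may assume that $|\pi|<Mh^2$, by Step 2. In \eqref{fine} the control $\alpha$ is arbitrary, and $\xi+\delta\gamma$ has a law in $\Gc_\delta$. The claim at $s+\delta^2$ and equation \eqref{DP} on the fine grid thus imply the claim at $s$.

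Finally, take $s=t_i$, $z=x$, $\pi=0$, and $\nu=\Ns(x,2\eps^2I)$. For this configuration $\Jc\ge\hat v^h(t_i,x)-C\eps$, and the proposition follows.
\end{proof}

We can now prove the main result.

\begin{thrm}\label{t:main}
Suppose Assumptions \ref{a:risk} and \ref{a:data} are satisfied, and let $g$ be given by \eqref{driver}. Then for all $i=0,\dots,N$ and $x\in\Rb^n$,
\[
\big|v_i^\Ac(x)-V(t_i,x)\big|\le C\,R\,h,
\]
where $h^2$ is the time step and $C$ depends only on $K$, $k$, $n$, $d$, and $T$.
\end{thrm}

\begin{proof}
Both functions are bounded by $K(1+T)$, so we may assume that $Rh\le1$. Choose one law $\widetilde Q$ for each $Q\in\Ac$, and let $\widetilde\Ac$ be the set of these laws. It has the same driver as $\Ac$. Lemma \ref{l:perturb}, used in both directions with $\eps=Rh$, gives $|v_i^\Ac-v_i^{\widetilde\Ac}|\le CRh$. By Propositions \ref{p:upper} and \ref{p:lower}, $|v_i^{\widetilde\Ac}-\hat v^h(t_i,\cdot)|\le CRh$.

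Lemma \ref{l:euler} and Proposition \ref{p:refine} show that, at the grid points $t_i$ and for $\delta^2=2^{-l}h^2$,
\[
V\le V_h\le\hat v^h+Ch,\qquad\hat v^h\le\hat v^\delta+Ch\le V_\delta+Ch .
\]
Every control is a limit in measure of controls that are constant on these refining grids, and the corresponding costs converge in $L^2$ \cite[\S3.2]{Kbook}. The densities in \eqref{dual} are bounded in $L^2$. Hence $V_\delta\to V$ as $l\to\infty$, and $|\hat v^h-V|\le Ch$.
\end{proof}

The proof also gives $0\le V_h-V\le Ch$ at the grid points. For time-independent drivers, this replaces the order $\Delta^{1/6}$ stated in \cite{RY} by $\Delta^{1/2}$.

\section{Particular Risk Measures and Lower Bounds}\label{s:examples}

Let $P$ be the law of the noise. We consider the following standard measures, with fixed $\kappa>0$, $p\in[1,\infty)$, $a\in(0,1)$, and with $h$ sufficiently small.
\begin{itemize}\itemsep0pt
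\item The \emph{mean--semideviation} is $\Eb\phi+\kappa h\|(\phi-\Eb\phi)_+\|_{L^p(P)}$.
\item The measure $\AVaR_a$ corresponds to the set $\{Q:(1-a)Q\le P\}$, and the \emph{mean--AVaR} is $(1-\kappa h)\Eb\phi+\kappa h\AVaR_a[\phi]$.
\item The \emph{Entropic Value at Risk} \cite{AJ} corresponds to the set $\{Q:H(Q\,|\,P)\le\kappa^2h^2/2\}$.
\end{itemize}
For $P=\Ns$, their drivers are positive multiples of $|z|$ that do not depend on $h$.

In this section $\varPhi$ and $\varphi$ are the standard normal distribution function and density on $\Rb$. For $P=\Ns$, the pure AVaR has the driver $\kappa|z|$ when its level is
\begin{equation}\label{level}
a=\varPhi(-r),\qquad\text{where}\quad\varphi(r)/\varPhi(r)=\kappa h .
\end{equation}
Then $r^2\sim\log(1/h^2)$ as $h\to0$.

We denote by $\operatorname{Err}(h)$ the supremum of $|v_i^\Ac(x)-V(t_i,x)|$ over $i$, $x$, and all data satisfying Assumption \ref{a:data} with fixed $K,n,d,T$. Constants may now also depend on the fixed parameters of the risk measure and on $P$. We first establish a lower bound.

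\begin{lmm}\label{l:lowerbound}
For every $\Ac$ satisfying Assumption \ref{a:risk}, $\operatorname{Err}(h)\ge\sqrt2\,Th/3$. Suppose, in addition, that under some $Q\in\Ac$ the first coordinate of the noise has mean $h\,g(1,0,\dots,0)$, variance $1+\upsilon$ with $|\upsilon|\le1$, and third and fourth central moments $m_3$, $m_4$. Then
\[
\operatorname{Err}(h)\ge C^{-1}|\upsilon|-C\big(h|m_3|+h^2m_4\big).
\]
\end{lmm}

\begin{proof}
For the first bound take $b=0$, $\sigma=0$, $\varPsi=0$, and $c(t)=\operatorname{dist}(t,h^2\mathbb Z)^{1/2}$. Then $v_0^\Ac=0$ and $V(0,x)=\sqrt2\,Th/3$.

For the second bound we use one state variable, with $\dd X_s=\dd W^1_s$, $c=0$, and $\varPsi=\varPhi$. Put $x'=x+T\,g(1,0,\dots,0)$. Since $\varPsi$ is increasing, \eqref{dual} gives $V(0,x)=\varPhi(x'/\sqrt{1+T})$. By \eqref{DP},
\[
v_0^\Ac(x)\ge\Eb\,\varPhi\big(x+h(Y_1+\dots+Y_N)\big),
\]
where the $Y_j$ are independent and distributed as the first coordinate under $Q$. We replace them, one at a time, by normal variables with the same mean and variance. By Taylor's formula, each replacement costs at most $C(h^3|m_3|+h^4m_4)$. The resulting expectation is $\varPhi(x'/\sqrt{1+T+\upsilon T})$. It remains to choose $x'=-\operatorname{sign}\upsilon$.
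\end{proof}

\begin{crllr}\label{c:examples}
The following statements hold as $h\to0$.
\begin{enumerate}\itemsep0pt
\item[\textup{(i)}] For $P=\Ns$ and the mean--semideviation, the mean--AVaR, or the Entropic Value at Risk, $\operatorname{Err}(h)\asymp h$.
\item[\textup{(ii)}] For $P=\Ns$ and the pure AVaR with the level \eqref{level}, $\operatorname{Err}(h)\asymp h\sqrt{\log(1/h)}$.
\item[\textup{(iii)}] There is $c_0>0$ such that, for every $R\in[4,c_0/h]$, some mixture of the mean and an AVaR has the driver $\kappa|z|$, satisfies Assumption \ref{a:risk} with this $R$ and with fixed $K$ and $k$, and has $\operatorname{Err}(h)\asymp Rh$.
\item[\textup{(iv)}] Let $P$ be a fixed law with finite support whose moments agree with those of $\Ns$ up to the order $\ell\ge2$. For the mean--semideviation or the mean--AVaR, $\operatorname{Err}(h)\le Ch^{1-1/\ell}$.
\end{enumerate}
\end{crllr}

\begin{proof}
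Since $|\phi(y)-\phi(0)|\le|y|e^{|y|^2/R^2}\|\phi\|_{1,R}$, we have
\begin{equation}\label{TV}
\Big|\int\phi\dd(Q-P)\Big|\le\|\phi\|_{1,R}\int|y|\,e^{|y|^2/R^2}\,|Q-P|(\mathrm{d}y).
\end{equation}

(i) The first two measures satisfy $\varrho[\phi]-\Eb\phi\le Ch\|\phi\|_{L^p(P)}$, with $p=1$ for the mean--AVaR. By duality, the densities $\mathrm{d}Q/\mathrm{d}P$ are within $Ch$ of $1$ in the conjugate norm. For $R=2\sqrt p$, H\"older's inequality bounds the last integral in \eqref{TV} by $Ch$.

For the Entropic Value at Risk, \eqref{pyth} and \eqref{tal} give $|\bar Q|\le\kappa h$ and $\Wc(Q,\Ns(\bar Q,I))\le\kappa h$. For $\widetilde Q=\Ns(\bar Q,I)$ and $R=2$, the last integral in \eqref{TV} is again at most $Ch$. In all three cases, Theorem \ref{t:main} and Lemma \ref{l:lowerbound} apply.

(ii) Let $r\ge2$ and $R=2r$, and let $\mu$ be a measure with $0\le\mu\le\Ns$ and total mass $\varPhi(-r)\le\varphi(r)/r$. Splitting the integral at $|y|=R$, we obtain
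\begin{equation}\label{hole}
\int|y|\,e^{|y|^2/R^2}\mu(\mathrm{d}y)\le eR\,\varPhi(-r)+Ce^{-R^2/4}\le C\varphi(r).
\end{equation}
Every $Q$ in the set of the pure AVaR has the form
\[
Q=\Ns-\frac{\kappa h}{\varphi(r)}\big(\mu-\varPhi(-r)\Ns\big),
\]
where $\mu=\Ns-\varPhi(r)Q$ is such a measure. The measure $\varPhi(-r)\Ns$ is also of this kind. By \eqref{TV} and \eqref{hole}, Assumption \ref{a:risk} holds with $k=1$ and $R=2r$. Hence $\operatorname{Err}(h)\le Crh$.

For the lower bound let $Q=\Ns(\,\cdot\,|\,y_1>-r)$. The first three moments of $y_1$ are $\kappa h$, $1-\kappa hr$, and $\kappa h(r^2+2)$, and the fourth is bounded. Thus $|\upsilon|\ge\kappa hr$ and $h|m_3|+h^2m_4\le Ch^2r^2$, and Lemma \ref{l:lowerbound} applies.

(iii) Put $r=R/2$ and $\lambda=\kappa h\,\varPhi(-r)/\varphi(r)$, and consider $(1-\lambda)\Eb+\lambda\AVaR_{\varPhi(r)}$ with $P=\Ns$. Its driver is $\kappa|z|$. Its laws are
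\[
Q=\Ns+\frac{\kappa h}{\varphi(r)}\big(\mu-\varPhi(-r)\Ns\big),
\]
with $\mu$ as in \eqref{hole}. So Assumption \ref{a:risk} holds, and $\operatorname{Err}(h)\le CRh$. If $\mu$ is the restriction of $\Ns$ to $\{y_1>r\}$, the first four moments of $y_1$ are $\kappa h$, $1+\kappa hr$, $\kappa h(r^2+2)$, and $3+\kappa h(r^3+3r)$. Lemma \ref{l:lowerbound} gives $\operatorname{Err}(h)\ge C^{-1}hr-Ch^2r^2$, which suffices when $c_0$ is small.

(iv) Let $k=\ell+1$ and $R=2h^{-1/\ell}$. The Taylor polynomial of $\phi$ of degree $\ell$ has the same integral under $P$ and $\Ns$. The remainder is at most $R^{-\ell}|y|^{\ell+1}e^{|y|^2/R^2}\|\phi\|_{k,R}$. Hence $|\int\phi\dd(P-\Ns)|\le Ch\|\phi\|_{k,R}$. The difference $Q-P$ is estimated as in (i). Thus Assumption \ref{a:risk} holds, and Theorem \ref{t:main} gives the assertion.
\end{proof}

In (iv) the driver is the one given by \eqref{driver}, and it depends on $P$. Binomial noise has $\ell=3$ and gives the order $\Delta^{1/3}$. The three-point Gauss--Hermite law has $\ell=5$ and gives $\Delta^{2/5}$.

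The lower bound in (ii) is attained with smooth data and without any control. Theorem \ref{t:main} shows that control, degeneracy, and nonsmooth data do not make the order of the error worse.

\begin{thebibliography}{99}\itemsep0pt

\bibitem{AJ} A.~Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. \emph{J. Optim. Theory Appl.}, 155:1105--1123, 2012.

\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

\bibitem{ADEH} P.~Artzner, F.~Delbaen, J.-M. Eber, and D.~Heath. Coherent measures of risk. \emph{Math. Finance}, 9:203--228, 1999.

\bibitem{BE} P.~Barrieu and N.~El~Karoui. Pricing, hedging and optimally designing derivatives via minimization of risk measures. In \emph{Indifference Pricing}. Princeton University Press, 2009.

\bibitem{DJ} K.~Debrabant and E.~R. Jakobsen. Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. \emph{Math. Comp.}, 82:1433--1462, 2013.

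\bibitem{DE} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{El} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569, 2013.

\bibitem{JPR} E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24(59):1--10, 2019.

\bibitem{K99} N.~V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4(2):1--19, 1999.

\bibitem{Kbook} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{MPS} D.~Madan, M.~Pistorius, and M.~Stadje. On dynamic spectral risk measures, a limit theorem and optimal portfolio allocation. \emph{Finance Stoch.}, 21:1073--1102, 2017.

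\bibitem{Peng} S.~Peng. Nonlinear expectations, nonlinear evaluations and risk measures. In \emph{Stochastic Methods in Finance}, Lecture Notes in Math. 1856. Springer, 2004.

\bibitem{PR} A.~Picarelli and C.~Reisinger. Probabilistic error analysis for some approximation schemes to optimal control problems. arXiv:1810.04691.

\bibitem{PS1} A.~Pichler and R.~Schlotter. Quantification of risk in classical models of finance. arXiv:2004.04397.

\bibitem{PS2} A.~Pichler and R.~Schlotter. Risk-averse optimal control in continuous time by nesting risk measures. \emph{Math. Oper. Res.}, doi:10.1287/moor.2022.1314.

\bibitem{R10} A.~Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Math. Program.}, 125:235--261, 2010.

\bibitem{RYHJB} A.~Ruszczy\'nski and J.~Yao. A risk-averse analog of the Hamilton--Jacobi--Bellman equation. In \emph{Proc. SIAM Conference on Control and its Applications}, pages 462--468, 2015.

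\bibitem{RY} A.~Ruszczy\'nski and J.~Yao. Discrete-time approximation of risk-averse control problems for diffusion processes. arXiv:1508.05316, 2015.

\bibitem{Sa} M.~Sandberg. Convergence of the forward Euler method for nonconvex differential inclusions. \emph{SIAM J. Numer. Anal.}, 47:308--320, 2008.

\bibitem{St} M.~Stadje. Extending dynamic convex risk measures from discrete time to continuous time: a convergence approach. \emph{Insurance Math. Econom.}, 47:391--404, 2010.

\bibitem{Ta} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem{Zh} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170:821--845, 2018.

\end{thebibliography}
\end{document}
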